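# How Long Must a Greedy List Be to Cover $d$ Hott Topics?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent bandit with hott topics, every item is a mixture of $d$ unknown pure items, and some pure item is always a best addition to a list. This suggests that a list built greedily, with error $\varepsilon$ per slot, is within $d\varepsilon$ of optimal after $d$ slots. That is false, and we determine the lengths that suffice. In the worst case over ties, exact greedy selection reaches an optimal list after $\Theta(d^{3/2})$ slots, or $\Theta(d\log d)$ slots if users have a density. A loss of $O(\varepsilon)$ requires $\Theta(d^2)$ slots, and $5d^2$ slots give a loss of at most $(d+1)\varepsilon$. The classical guarantee needs a length that grows with $1/\varepsilon$. As a consequence, lists of length $10d^2$ can be learned from clicks in polynomial time, with regret $O(d^2\sqrt{Ln\log n})$ against each user's best item, for $L$ items and $n$ i.i.d. users.

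## 1 Introduction

We study lists that should contain a best item for every user. The manuscript *Stochastic Low-Rank Latent Bandits* (SLRLB below) builds such a list one slot at a time, rewarding each slot for what it adds to the earlier ones. Its Lemma 1 observes that a best addition can always be found among the $d$ hott topics. Its Lemmas 2 and 3 then argue that the errors of the $d$ slots simply add up.

The second step fails because of ties. Take two equally frequent users and three items, whose rewards for the two users are $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. The first and third items are equally good in the first slot. After adding the second item, one list earns $1$ and the other $\frac34$. This contradicts Lemma 3 of SLRLB, whose proof applies an inequality over all rounds to a subset of the rounds.

In this example a third slot repairs the damage. **Does a number of slots depending only on $d$ always repair it, and how many are needed?** We give matching upper and lower bounds.

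| Guarantee for every greedy list | Slots |
|---|---|
| Optimal, when no ties occur | $d$ |
| Optimal, when users have a density | $\Theta(d\log d)$ |
| Optimal for all users; equivalently, loss $\to0$ as $\varepsilon\to0$ | $\Theta(d^{3/2})$ |
| Loss $O(\varepsilon)$ | $\Theta(d^2)$ |

The first row follows from the observation of SLRLB, and the other three are our results. None depends on the numbers of users or items, on reward gaps, or on conditioning.

### 1.1 Notation and Learning Setting

Write $[L]=\{1,\dots,L\}$. A user is a random vector $r\in[0,1]^L$ of rewards. For a list $(j_1,\dots,j_m)$, with repetitions allowed, define the user's *level*, the *gain* of item $j$ at step $i$, and the *gap*:
$$y_i=\max_{s\le i}r(j_s),\qquad G_i(j)=\mathbb E\,(r(j)-y_{i-1})_+,\qquad D_i=\mathbb E\big[\max_jr(j)-y_i\big].$$
Here $y_0=0$. Let $g_i=\max_jG_i(j)$, which is nonincreasing in $i$. The list is *$\varepsilon$-greedy* if $G_i(j_i)\ge g_i-\varepsilon$ for every $i$, and *greedy* if this holds with $\varepsilon=0$.

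**Observation 1** (Nemhauser et al., 1978; Streeter and Golovin, 2008). *If some $d$ items contain a best item of every user, then $D_{i-1}\le dg_i$. An $\varepsilon$-greedy list therefore satisfies $D_{i+s}\le e^{-s/d}D_i+d\varepsilon$.*

*Proof.* The gains of those $d$ items sum to at least $D_{i-1}$. Hence $D_i=D_{i-1}-G_i(j_i)\le(1-1/d)D_{i-1}+\varepsilon$, and we iterate. ∎

In the learning problem, round $t\in[n]$ proceeds as follows.

- A user $r_t$ and an independent uniform threshold $\theta_t\in[0,1]$ are drawn, i.i.d. across rounds. Neither is revealed.
- The learner shows a list.
- The user clicks the first item whose reward exceeds $\theta_t$, if there is one.

Position $i$ is thus clicked with probability $G_i(j_i)$. The regret $R(n)$ is the expected sum of the gaps of the lists shown.

### 1.2 Related Works

Radlinski et al. (2008) and Streeter and Golovin (2008) learn lists slot by slot. Their analysis is that of Observation 1, which needs about $d\log(1/\varepsilon)$ slots for a gap of $O(d\varepsilon)$, and order $d\log n$ slots for $\sqrt n$ regret. Under the hypothesis of Observation 1 alone, no length depending only on $d$ suffices, as the greedy set cover examples show (Johnson, 1974).

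Pasteris et al. (2024) attain the ratio $1-(1-1/d)^m$ with $m$ slots against adversarial users. They also show that efficiently improving the exponent by a constant factor would improve the approximation of set cover. Under hott topics we remove the term $(1-1/d)^m$ altogether.

Hott topics, or separability, come from nonnegative matrix factorization (Bittorf et al., 2012). Gillis and Vavasis (2014) find the topics in $d$ steps using a strongly convex score, which requires whole columns and a conditioning assumption. Kveton et al. (2017) find them with determinants when the learner also chooses the users. Singla et al. (2016) note that near ties matter for noisy greedy selection.

We borrow three combinatorial ideas: the harmonic potential from set cover (Johnson, 1974), the point–line graphs of Kővári et al. (1954), and the hypercube schedule familiar from gossiping without duplicate transmissions (see West, 1982).

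## 2 Algorithm

The algorithm repeats the explore-and-commit procedure of Radlinski et al. (2008) with increasing accuracy. The previous list is shown below the one under construction, where it limits the regret without affecting the estimates.

```
Input: length m, horizon n
Old ← empty list
for s = 1, 2, ... do                       // stop after n rounds
    New ← empty list
    for i = 1, ..., m do
        for each item j do
            show (New, j, Old) for ⌈4^(s+1) ln(2n)⌉ rounds
        append to New the item with the most clicks at position i
    Old ← New
```

## 3 Analysis

We assume $d\ge2$ throughout.

**Assumption 1 (Hott Topics).** *Each item is a vector $p\in\mathbb R^d_{\ge0}$ with $\sum_kp(k)\le1$, and the unit vectors $e_1,\dots,e_d$ are among the items. Each user is a vector $x\in[0,1]^d$, and the reward is $\langle p,x\rangle$.*

This is the assumption of SLRLB, with $x_k$ the user's reward for topic $k$. We identify items with their vectors and write lists as $p_1,\dots,p_m$. Put $e_0=0$, $x_0=0$ and $p(0)=1-\sum_{k\ge1}p(k)$. Since $G_i$ is convex, $g_i=\max_kG_i(e_k)$.

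Let $\Gamma(d,m,\varepsilon)$ be the supremum of $D_m$ over all item sets, user distributions and $\varepsilon$-greedy lists. It is nonincreasing in $m$ and nondecreasing in $d$. Below, $c_0>0$ is an absolute constant.

**Theorem 1.** *We have $\Gamma(d,m,0)=0$ for $m\ge5d^{3/2}$, and $\Gamma(d,m,0)>0$ for $m\le c_0d^{3/2}$. Moreover, $\Gamma(d,m,\varepsilon)\to\Gamma(d,m,0)$ as $\varepsilon\to0$.*

**Theorem 2.** *If the users have a density on $[0,1]^d$, every greedy list of length at least $d(1+\ln d)$ has gap zero. For some such instance, a greedy list of length $\lfloor c_0d\ln d\rfloor$ has positive gap.*

**Theorem 3.** *For $m\ge5d^2$ and all $\varepsilon\ge0$,*
$$\min\{1,d\varepsilon\}\le\Gamma(d,m,\varepsilon)\le(d+1)\varepsilon.$$
*For $m\le c_0d^2$, we have $\sup_{\varepsilon>0}\Gamma(d,m,\varepsilon)/\varepsilon=\infty$.*

**Corollary 4.** *With $m=5d^2$, the algorithm shows at most $10d^2$ items per round, and $R(n)=O(d^2\sqrt{Ln\log(2n)})$.*

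We prove the upper bounds here and the lower bounds in Section 4. Both rest on one identity. For a user $x$, define
$$P_i=\sum_{k=0}^dp_i(k)(x_k-y_{i-1})_+,\qquad N_i=\sum_{k=0}^dp_i(k)(y_{i-1}-x_k)_+ .$$
Then $y_i-y_{i-1}=(P_i-N_i)_+$. The *waste* of step $i$ is
$$W_i=P_i-(y_i-y_{i-1})=\min(P_i,N_i).$$
It is positive exactly when $p_i$ mixes values above and below the user's level.

**Lemma 1.** *The error of step $i$ is a sum of nonnegative terms:*
$$g_i-G_i(p_i)=\sum_{k=0}^dp_i(k)\big(g_i-G_i(e_k)\big)+\mathbb E\,W_i .$$

*Proof.* We have $G_i(p_i)=\mathbb EP_i-\mathbb EW_i$ and $\mathbb EP_i=\sum_kp_i(k)G_i(e_k)$. ∎

### 3.1 Bounding the Length of an Exact List

Take a greedy list with $g_m>0$. We show that $m\le4d^{3/2}+d$, and that $m\le d(1+\ln d)$ under a density. This suffices, since a list with positive gap can be extended by a greedy step of positive gain.

Let $F_i=\{k:p_i(k)>0\}$. By Lemma 1, every $k\in F_i$ has $G_i(e_k)=g_i>0$, so $0\notin F_i$. Also, almost every user has zero waste at every step.

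Say that step $i$ *moves* a user if $P_i>0$. For each topic $\ell$ that is used, take the last step $i$ with $\ell\in F_i$. Choose a *representative* user $x^\ell$ who has no waste and satisfies $x^\ell_\ell>y_{i-1}$. Every step that uses $\ell$ moves $x^\ell$. We count representatives by their index $\ell$.

If step $i$ moves $x^\ell$, then $N_i=0$ and $y_i=\langle p_i,x^\ell\rangle>y_{i-1}$. A topic $k\in F_i$ minimizing $x^\ell_k$ therefore satisfies
$$y_{i-1}\le x^\ell_k\le y_i. \tag{1}$$
We say that step $i$ *passes* the pair $(k,\ell)$. For a fixed user, the intervals in (1) have positive length and disjoint interiors. Hence each pair is passed at most twice.

**Proof of the upper bound in Theorem 1.** Call a step *heavy* if it moves more than $\sqrt d$ representatives, and *light* otherwise. There are at most $2d^2$ passes, so at most $2d^{3/2}$ heavy steps.

Let $t_k$ be the first light step that uses topic $k$, if there is one. *Mark* the pair $(k,\ell)$ if step $t_k$ moves $x^\ell$. At most $d^{3/2}$ pairs are marked.

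Consider a light step $i$ that is not one of the $t_k$. Choose $\ell\in F_i$ with $t_\ell$ largest. Step $i$ passes $(k,\ell)$ for some $k\in F_i$, and $t_k\le t_\ell<i$. Since step $t_\ell$ moves $x^\ell$, the levels of this user satisfy
$$x^\ell_k\ \ge\ y_{i-1}\ \ge\ y_{t_\ell}\ >\ y_{t_\ell-1}\ \ge\ y_{t_k-1}.$$
So step $t_k$ moves $x^\ell$, and $(k,\ell)$ is marked. Thus all but at most $d$ light steps pass a marked pair, and there are at most $2d^{3/2}+d$ light steps.

For the limit statement, take $\varepsilon$-greedy lists with $\varepsilon\to0$ whose gaps tend to $\lim_{\varepsilon\to0}\Gamma(d,m,\varepsilon)$. Along a subsequence, the items $p_i$ converge and the user distributions converge weakly. The quantities $G_i(e_k)$, $G_i(p_i)$ and $D_m$ are integrals of jointly continuous functions on a compact set, so they converge too. The limiting list is greedy and has the limiting gap. ∎

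**Proof of the upper bound in Theorem 2.** If $k\in F_i$, no earlier item equals $e_k$, because $G_i(e_k)>0$. The event $x_k=y_{i-1}$ therefore lies in finitely many hyperplanes. Under a density we can choose the representatives outside all these events.

Let $U_k$ be the set of representatives who value $k$ strictly above their current level. These sets only shrink. Before step $i$, every $U_k$ with $k\in F_i$ equals the nonempty set $U$ of representatives that the step moves. By (1), each member of $U$ then leaves at least one of these sets.

Let $H(u)=\sum_{s=1}^u1/s$. Each such departure lowers the potential $\sum_kH(|U_k|)$ by at least $1/|U|$, so each step lowers it by at least one. Hence $m\le dH(d)\le d(1+\ln d)$. ∎

### 3.2 Bounding the Gap of an Approximate List

Call an index $k\in\{0,\dots,d\}$ *dominant* at step $i$ if $p_i(k)\ge1/(d+1)$. Every step has one.

**Lemma 2.** *Suppose topic $k$ is dominant on a set $I$ of $2d+1$ steps, the last of which is $i^*$. Then every user satisfies*
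$$x_k-y_{i^*-1}\le(d+1)(2d+3)\max_{i\in I}W_i .$$

*Proof.* Write $V=\max_{i\in I}W_i$, and suppose the inequality fails. For $i\in I$ we have $P_i\ge(x_k-y_{i-1})/(d+1)>2V$. Therefore
$$N_i\le V,\qquad y_i-y_{i-1}\ge\frac{x_k-y_{i-1}}{2d+2}. \tag{2}$$

The values $x_0,\dots,x_d$ cut $[0,x_k)$ into at most $d$ half-open intervals. So three steps $i<i'<i''$ of $I$ start at levels in the same interval $[v,v')$. Put $y=y_{i'-1}$. Applying (2) at step $i$ gives
$$y-v\ge y_i-y_{i-1}\ge\frac{v'-y}{2d+2}.$$

Let $w$ be the weight that $p_{i'}$ gives to indices of value at most $v$. Then $w(y-v)\le N_{i'}\le V$, so $w(v'-y)\le(2d+2)V$. All other indices, including $k$, have value at least $v'$. Hence
$$y_{i'}=y+P_{i'}-N_{i'}\ \ge\ y+(1-w)(v'-y)+\frac{x_k-v'}{d+1}-V .$$
Rearranging,
$$(v'-y_{i'})+\frac{x_k-v'}{d+1}\le(2d+3)V.$$
The first term is positive, since $y_{i'}\le y_{i''-1}<v'$. Thus $x_k-y_{i'}\le(d+1)(2d+3)V$. As $y_{i^*-1}\ge y_{i'}$, this is a contradiction. ∎

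**Proof of the upper bound in Theorem 3.** By Lemma 1, $\mathbb EW_i\le\varepsilon$, and a dominant index $k$ satisfies $g_i\le G_i(e_k)+(d+1)\varepsilon$.

Consider the first $2d^2+1$ steps. If index $0$ is dominant at one of them, that step has $g_i\le(d+1)\varepsilon$. Otherwise some topic is dominant $2d+1$ times. Taking positive parts and expectations in Lemma 2 then gives
$$g_{i^*}\le(d+1)(2d+3)(2d+1)\varepsilon+(d+1)\varepsilon=4(d+1)^3\varepsilon .$$
In both cases $D_{2d^2}\le4d(d+1)^3\varepsilon$ by Observation 1. Applying that observation to $3d^2$ further steps,
$$D_{5d^2}\le4d(d+1)^3e^{-3d}\varepsilon+d\varepsilon\le(d+1)\varepsilon.\qquad∎$$

### 3.3 Bounding the Regret

**Proof of Corollary 4.** By Hoeffding's inequality, an estimated gain in phase $s$ is off by more than $2^{-s-1}$ with probability at most $1/(2n^2)$. At most $n$ estimates are made, so failures add at most one to the regret.

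Otherwise phase $s$ produces a $2^{-s}$-greedy list. By Theorem 3, each list shown in phase $s\ge2$ has gap at most $(d+1)2^{1-s}$, and this bound is trivial for $s=1$. Phase $s$ lasts $O(d^2L4^s\log(2n))$ rounds.

For any $\eta>0$, the phases with $2^{-s}>\eta$ cost $O(d^3L\log(2n)/\eta)$ in total, and the others cost $O(d\eta n)$. Take $\eta=d\sqrt{L\log(2n)/n}$. ∎

## 4 Hard Instances

For the bound $\Gamma\ge\min\{1,d\varepsilon\}$, we may assume $\varepsilon\le1/d$. Let the users be uniform on $e_1,\dots,e_d$, and list the items $(1-d\varepsilon)e_k$ cyclically. This list is $\varepsilon$-greedy, and its gap is always at least $d\varepsilon$.

The other lower bounds share one framework. It suffices to treat large $d$, since $c_0$ can be decreased.

### 4.1 Building Lists from Blocks

A *relaxed instance* has finitely many users with arbitrary positive weights, and expectations are weighted sums. Each user has values in $\mathbb R\cup\{-\infty\}$ and an individual real starting level. Listed items have $p(0)=0$, and an item that uses a topic of value $-\infty$ has value $-\infty$. Lemma 1 still holds.

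**Lemma 3.** *A relaxed instance can be converted into an ordinary one by adding one topic and one exactly greedy first step. At the later steps, the gains of the old topics and listed items are multiplied by a common positive constant, and the new topic has gain zero.*

*Proof.* Replace $-\infty$ by a number so low that it, and every listed item that uses it, lies strictly below the user's starting level. Give the new topic the user's starting level as its value. Add a constant to all of the user's values to make them positive.

Put the new topic first in the list. Add a user who values it at $2$ and all other topics at $1$, with weight large enough to make this step greedy. After the step, this user is satisfied and every other user is at the shifted starting level. Finally, scale the values into $(0,1)$ and normalize the weights. ∎

Our lists are concatenations of *blocks*. Each step is either *mixed*, of the form $(1-\alpha)e_k+\alpha e_\ell$ with $0<\alpha<1$, or a pure *closing* topic used nowhere else.

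Each block has its own users, who are at level $0$ when it starts. We specify a few nonnegative values for each of them. Their other values will be at most $0$. These values and the starting level are chosen later so that the user reaches level $0$ at the right time, which we call *extending* the user.

A block is *sound* if the following hold when only its own users are counted.

- **(a)** At each step, the topics used have equal positive gains, strictly larger than those of all other topics.
- **(b)** The users have no waste in the block, and they end it at their highest values.
- **(c)** For each mixed step, some user's weight affects the difference between the gains of its two topics, and affects this difference at no other step of the block.

**Lemma 4.** *Given sound blocks and extended users, we can choose weights, from the last block to the first, so that every step uses only topics of maximal gain. The last block keeps its weights. The error of step $i$ is then $\mathbb EW_i$, and only users of later blocks contribute to it.*

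*Proof.* By (b), users of earlier blocks contribute nothing in the current block. Users of later blocks contribute fixed finite amounts to the gains. Multiply the current block's weights by $T$. The differences at its mixed steps do not depend on $T$, so by (c) bounded changes of weights remove them. The margins in (a) grow linearly with $T$, so a large $T$ works. The last claim follows from Lemma 1 and (b). ∎

We use two kinds of sound block.

**Star block.** The steps are $(1-\alpha)e_{k_j}+\alpha e_\ell$ for $j=1,\dots,q$, followed by a closing topic $c$. Put $\rho_j=(1-\alpha)^{j-1}$ and $k_{q+1}=c$. The users are as follows.

- For $j\le q+1$, user $B_j$ values $\ell$ and $k_j$ at $1$, and values $k_i$ at $1-\rho_i$ for $i<j$. The weights of $B_j,\dots,B_{q+1}$ sum to $4^{-j}$.
- For $j\le q$, user $A_j$ values $k_j$ and $c$ at $1$, and $\ell$ at $0$. Its weight is $\rho_j4^{-j-1}$.

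User $B_i$ is at level $1-\rho_j$ before step $j\le i$, and at level $1$ after step $i$. User $A_i$ moves from $0$ to $1-\alpha$ at step $i$, and to $1$ at the closing step. This gives (b).

At step $j\le q$, topic $\ell$ has gain $\rho_j4^{-j}$. For $j\le i\le q$, topic $k_i$ has gain
$$\rho_j(4^{-i}-4^{-i-1})+(\rho_j-\rho_i)4^{-i-1}+\rho_i4^{-i-1}=\rho_j4^{-i}.$$
For $i<j$ its gain is at most $\alpha$. The gain of $c$ is at most $(\frac14+\frac13)\rho_j4^{-j}+\alpha$. At the closing step, $c$ satisfies all remaining users and no other topic does. So (a) holds for small $\alpha$. User $A_j$ gives (c).

**Matching block.** The steps are mixed items on disjoint pairs $\{k_j,\ell_j\}$, $j=1,\dots,q$, with arbitrary mixing weights, followed by closing topics $c$ and $c'$. Put $\delta=4^{-q-3}$.

- Pair $j$ has four users, each of weight $4^{-j-1}$. They value $(k_j,\ell_j)$ at $(1+\delta,1-\delta)$ or $(1-\delta,1+\delta)$, and one of $c,c'$ at $1+2\delta$.
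- One user of weight $8\delta$ values $c$ at $1$. One user of weight $4\delta$ values $c'$ at $1$.

At step $j$, both topics of pair $j$ have gain $4^{-j}$. Later pairs have gains at most $4^{-j-1}$, and earlier pairs at most $\delta$. Each closing topic has gain at most $\frac23(1+2\delta)4^{-j}+9\delta<4^{-j}$. After the mixed steps, $c$ has a larger gain than $c'$, whose gain stays at least $4\delta$ until it is chosen. This gives (a).

Each user moves only at its own pair and its own closing topic, which gives (b). Any user of pair $j$ gives (c).

**Backward rule.** In Sections 4.2 and 4.3, the topics $k$ and $\ell$ of each mixed item $(1-\alpha)e_k+\alpha e_\ell$ come from two disjoint families, *major* and *minor*. To extend a user, go backwards from the start of its block, beginning with $Y=0$. At each mixed step whose major topic has a specified value $x_k$, set
$$Y\leftarrow Y-\frac{1-\alpha}{\alpha}(x_k-Y),\qquad\text{and then}\qquad x_\ell\leftarrow Y.$$
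The final $Y$ is the starting level, and all remaining values are $-\infty$.

The rule is well defined if no minor topic receives two values. Since $x_k\ge0\ge Y$, each step at which it is applied takes the level from the new $Y$ to the old $Y$ without waste. Every other earlier item has value $-\infty$.

### 4.2 Lines in a Plane: The Lower Bound in Theorem 1

Let $q$ be prime. The major topics are the $q^2$ points of $\mathbb F_q^2$, and the minor topics are the $q^2$ nonvertical lines. For each line $\ell$ in turn, use a star block on $\ell$ and its $q$ points.

Consider a user of the block of $\ell$, and an earlier line $\ell'$. All points with specified values lie on $\ell$, and the two lines share at most one point. The backward rule is therefore applied at most once in the block of $\ell'$, so it is well defined.

It follows that $x_{\ell'}$ is either $-\infty$ or the user's level at the start of that block. At every step of that block where the rule is not applied, $P_i=0$. So the user has no waste.

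By Lemmas 3 and 4, we obtain a greedy list on $3q^2+1$ topics with more than $q^3$ steps, all of positive gain. Hence $\Gamma(3q^2+1,q^3,0)>0$. Bertrand's postulate completes the proof. ∎

### 4.3 A Complete Bipartite Graph: The Lower Bound in Theorem 3

Take $q$ major and $q$ minor topics, each family indexed by $\mathbb Z_q$. For $s=1,\dots,q$, block $s$ is a matching block that pairs major $k$ with minor $k+s$. Each user has at most one specified major topic, and that topic never has the same partner twice. So the backward rule is well defined.

Fix $\varepsilon>0$, and process the blocks from last to first. In each block, first choose the mixing weights from the last step to the first, and then choose the user weights by Lemma 4.

Consider a mixed step with topics $k,\ell$ and weight $\alpha$, and a user of a later block. If $x_k$ is specified, the user has no waste. Otherwise its level $y$ does not change at this step, and its waste is $\alpha(x_\ell-y)_+$.

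The user's weight and the quantity $(x_\ell-y)_+$ have already been determined by the later steps. Indeed, a value that the rule assigns at an earlier step is at most $y$. We can therefore choose $\alpha>0$ so small that the total waste is at most $\varepsilon$.

The resulting list is $\varepsilon$-greedy and has more than $q^2$ steps. Its last step has gain at least $4\delta$, which does not depend on $\varepsilon$. Lemma 3 preserves the ratio of gain to error. Letting $\varepsilon\to0$ gives
$$\sup_{\varepsilon>0}\Gamma(4q+1,q^2,\varepsilon)/\varepsilon=\infty.\qquad∎$$

### 4.4 A Hypercube: The Lower Bound in Theorem 2

Take the topics $\{0,1\}^h$. For $s=1,\dots,h$, block $s$ is a matching block on the $2^{h-1}$ pairs that differ only in coordinate $s$, with $\alpha=\frac12$.

Here we extend users by a rule that avoids equalities. Go backwards from the user's block, beginning with $Y=0$. At a pair $\{k,\ell\}$ in which only $k$ has a value so far, set $x_\ell=2Y-x_k$ and then $Y=x_\ell-1$. At the end, $Y$ is the starting level and all remaining values are $-\infty$.

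When this procedure reaches block $s$, all cube topics that have values agree in coordinates $1,\dots,s$. So it never meets a pair in which both topics have values.

All values given so far always exceed $Y$. Hence both topics lie strictly above the level at each step where the rule is applied, and both lie strictly below it at every other earlier mixed step. There is no waste. Lemmas 3 and 4 give a greedy list with more than $h2^{h-1}$ steps of positive gain, on $2^h+2h+1$ topics. To reach any larger $d$, add topics of value $-\infty$ before the conversion.

It remains to obtain a density. For each user, no item's value equals the level just before its step. No topic's value equals a level, unless that level was set by choosing that pure topic. So the integrands defining $G_i(e_k)$ and $G_i(p_i)$ are affine near each user. Replace each user by the uniform distribution on a small cube centered at it. All these gains are unchanged, and the users now have a density. ∎

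## 5 Conclusions and Future Direction

Under hott topics, greedy lists become optimal at a length that depends only on $d$. A total loss of about $d\varepsilon$, which SLRLB argues for at $d$ slots, does hold at order $d^2$ slots, and no smaller order suffices.

Our lower bounds concern worst-case greedy lists. They limit analyses that use only the near optimality of each slot, and they do not apply to every learning algorithm. Their gaps are very small, as Observation 1 forces.

Theorems 1 and 3 hold for every user distribution, including the empirical distribution of a time-varying sequence, but Corollary 4 needs i.i.d. users. We leave open its adversarial version, and the rate at which $\Gamma(d,m,\varepsilon)$ vanishes for $m$ between $d^{3/2}$ and $d^2$.

## References

Anonymous. Stochastic low-rank latent bandits. Manuscript.

Bittorf, V., Recht, B., Ré, C., and Tropp, J. A. (2012). Factoring nonnegative matrices with linear programs. In *NIPS*.

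Gillis, N. and Vavasis, S. A. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36.

Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9.

Kővári, T., Sós, V. T., and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions, I. *Mathematical Programming*, 14.

Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. (2024). Sum-max submodular bandits. In *AISTATS*.

Radlinski, F., Kleinberg, R., and Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. In *ICML*.

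Singla, A., Tschiatschek, S., and Krause, A. (2016). Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. In *AAAI*.

Streeter, M. and Golovin, D. (2008). An online algorithm for maximizing submodular functions. In *NIPS*.

West, D. B. (1982). Gossiping without duplicate transmissions. *SIAM Journal on Algebraic and Discrete Methods*, 3.
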